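# How Many Chebyshev Lines Can a Finite Point Set Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all best approximating straight lines, in the sense of Chebyshev, to a finite set of at least two points in $\mathbf R^n$. For $n\le 3$ it is finite, but a set of seven points in $\mathbf R^4$ has a whole circle of best lines. Every nonempty compact polyhedron of dimension $D$ is homeomorphic to the set of best lines of a finite set in $\mathbf R^{12D+17}$. For rational data, with the dimension as part of the input, deciding whether a given error can be achieved is complete for the existential theory of the reals.

*AMS classification:* Primary 41A52; Secondary 41A50, 52A35, 68Q17.

*Key words and phrases:* Chebyshev approximation, Smallest enclosing cylinder, Nonuniqueness, Universality.

## 1. Introduction and Motivation

A best Chebyshev approximation of a finite set by a straight line is the axis of a thinnest cylinder containing the set. Streng and Wetterling [11] derived optimality conditions for this problem and used the regular polygons to show that it can have several solutions. In that example the solutions are isolated and are permuted by a finite symmetry group. We ask how far the nonuniqueness can go. Can a finite set have infinitely many best lines, and if so, what shapes can the set of best lines take?

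The answer changes between dimensions three and four. In $\mathbf R^4$ a thinnest cylinder can turn continuously around seven fixed points while touching all of them. We use several such motions as real variables and impose constraints on them by adding points.

Section 2 fixes the notation. In Section 3 we prove that for $n\le3$ even the local minimizers are finite in number. Section 4 contains the basic construction, a set of $7k$ points in $\mathbf R^{4k}$ whose best lines form a $k$-dimensional torus. In Section 5 we cut subsets out of this torus, and in Section 6 we deduce that the sets of best lines are, up to homeomorphism, exactly the nonempty compact polyhedra. In Section 7 we show that the exact problem in variable dimension is $\exists\mathbf R$-complete, and that recognizing a unique best line is $\forall\mathbf R$-complete.

The finiteness result rests on the theorem of Macdonald, Pach, and Theobald [8] on common tangents to four unit spheres. For general $n$, Brandenberg and Theobald [3] bound the number of *isolated* locally extreme cylinders through the vertices of a simplex. We know of no earlier finite set, other than a single point, with infinitely many best lines. Jiang and Tancer [7] construct disjoint convex sets whose space of line transversals has nontrivial higher homology. Our sets of lines are also spaces of transversals, but to congruent balls of the smallest radius for which a transversal exists. Megiddo [9] proved that stabbing unit balls by a line is NP-hard in variable dimension; see Gritzmann and Klee [6] for other radii. Giannopoulos, Knauer, Rote, and Werner [5] proved W[1]-hardness with respect to the dimension. Our use of one orthogonal block per variable and of extra points for constraints parallels their construction, in which each block encodes a discrete choice. Continuous choices allow us to strengthen NP-hardness to an exact classification. The model for universality results of this kind is Mnëv's theorem [10].

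## 2. Statement of the Problem

Throughout, $P\subset\mathbf R^n$ is a finite set of at least two points. As in [11], a line $\ell=\{a+bt\mid t\in\mathbf R\}$ is normalized by $a^Tb=0$, $b^Tb=1$. Identifying $\ell$ with $(a,bb^T)$ makes the space of lines a semialgebraic set. The Euclidean distance from $x$ to $\ell$ satisfies

$$d(x,\ell)^2=\|x-a\|^2-(b^Tx)^2. \tag{1}$$

We put

$$f_P(\ell)=\max_{x\in P}d(x,\ell)^2,\qquad r(P)=\min_\ell f_P(\ell),\qquad B(P)=\{\ell\mid f_P(\ell)=r(P)\}.$$

The points at which the maximum is attained are *active*. Following [11], we call a local minimizer of $f_P$ a *Chebyshev line*. The members of $B(P)$ are the *best lines*.

The set $B(P)$ is nonempty, compact, and semialgebraic. By the triangulation theorem [2] it is homeomorphic to a compact polyhedron, that is, to the union of a finite simplicial complex. There is at most one best line in each direction, because the projection of $P$ along that direction has a unique smallest enclosing ball. Hence

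$$\dim B(P)\le n-1. \tag{2}$$

Our problem is to determine which polyhedra occur.

## 3. Finiteness in Dimensions Two and Three

The following lemma holds for all $n$. Its proof is a local version of the perturbation argument in [4, Section 3].

**Lemma 1.** *A Chebyshev line $\ell$ with $r=f_P(\ell)>0$ lies in the affine hull $H$ of its active points.*

*Proof.* Suppose $\ell\not\subset H$, and place the origin in $H$. Let $T$ be the identity on $H$ and multiplication by $1-\varepsilon$ on $H^\perp$, with $\varepsilon>0$ small. If $x$ is active and $y$ is its nearest point on $\ell$, then

$$\|x-Ty\|=\|T(x-y)\|\le\sqrt r,$$

and the inequality is strict unless $y\in H$.

The line $\ell$ meets $H$ in at most one point $y_0$, and this point also lies on $T\ell$. If some active points $x$ have nearest point $y_0$, rotate $T\ell$ slightly about $y_0$ so that it is orthogonal to none of the corresponding vectors $x-y_0$. Their distances from the line then drop below $\sqrt r$. For small $\varepsilon$ and a sufficiently small rotation, all other points of $P$ have distance less than $\sqrt r$ as well. This contradicts local minimality. ■

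**Theorem 1.** *If $n\le3$, then $P$ has only finitely many Chebyshev lines.*

*Proof.* We may take $n=3$. Indeed, a Chebyshev line in the plane remains one in space, since orthogonal projection onto the plane sends nearby lines to nearby lines and does not increase their distances from the points of $P$.

By the Tarski–Seidenberg theorem the Chebyshev lines form a semialgebraic set, which therefore has finitely many path components [2]. Along a path in this set, $f_P$ is continuous and has a local minimum at every parameter value. The set of parameters at which it is largest is thus both open and closed, so $f_P$ is constant along the path. Hence $f_P$ takes only finitely many values on Chebyshev lines.

It remains to count the Chebyshev lines with a given value $r$ and a given active set $J$. For $r=0$ there is at most one. For $r>0$, Lemma 1 shows that $J$ is not collinear. If $|J|=3$, the line lies in the plane of the triangle $J$ and is equidistant from its vertices, so it is one of the three midlines. If $|J|\ge4$, the line is tangent to four spheres of radius $\sqrt r$ with noncollinear centres in $J$. By [8], four congruent spheres in $\mathbf R^3$ with noncollinear centres have at most twelve common tangent lines. ■

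## 4. A Torus of Best Lines

Let $Z$ be a finite subset of the unit circle $\mathbf T\subset\mathbf C$ carrying positive weights $\nu_\zeta$ such that

$$\sum_{\zeta\in Z}\nu_\zeta=1,\qquad \sum_{\zeta\in Z}\nu_\zeta\zeta^l=0\quad(1\le l\le6). \tag{3}$$

The $\nu$-average of a trigonometric polynomial of degree at most six is then its constant term.

One choice for $Z$ is the set of seventh roots of unity, with equal weights. A rational choice consists of the twelve points

$$\pm1,\quad \pm\mathrm i,\quad (\pm3\pm4\mathrm i)/5,\quad(\pm4\pm3\mathrm i)/5. \tag{4}$$

Here the first four points share the weight $527/1152$ equally, and the other eight share $625/1152$ equally. Invariance under multiplication by $\mathrm i$ gives (3) for $l\ne4$. For $l=4$ it holds because $\zeta^4$ has mean $1$ on the first group and $-527/625$ on the second.

For $k\ge1$ and $e\ge0$ we write $\mathbf R^{4k+e}=(\mathbf C^2)^k\times\mathbf R^e$ and call the factors $\mathbf C^2$ *blocks*. Put $\gamma=(1+\mathrm i)/2$, so that $|\gamma|^2=\frac12$. Let $x_{j,\zeta}$ have $j$th block $(\zeta,\gamma\zeta^2)$ and all other coordinates zero. Thus $\|x_{j,\zeta}\|^2=\frac32$. We define

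$$P_k=\{x_{j,\zeta}\mid 1\le j\le k,\ \zeta\in Z\},\qquad r_k=\frac32-\frac3{8k}.$$

For $z\in\mathbf T^k$ let $a(z)$ and $b(z)$ have the $j$th blocks

$$\Bigl(0,\,-\frac{\gamma z_j^2}{2k}\Bigr)\quad\text{and}\quad\Bigl(\frac{z_j}{\sqrt k},\,0\Bigr),$$

respectively, and zeros in the last $e$ coordinates. Then $a(z)^Tb(z)=0$, $\|b(z)\|=1$, and $\|a(z)\|^2=1/(8k)$. The corresponding line is denoted by $\ell_z$. We have $\ell_z=\ell_{z'}$ iff $z'=\pm z$.

**Theorem 2.** *We have $r(P_k)=r_k$ and $B(P_k)=\{\ell_z\mid z\in\mathbf T^k\}$. In particular, $B(P_k)$ is homeomorphic to a $k$-dimensional torus.*

*Proof.* Write $\zeta=z_j\exp(\mathrm i\theta)$ in the $j$th block. By (1),

$$d(x_{j,\zeta},\ell_z)^2=\frac32+\frac1{8k}+\frac{\cos2\theta}{2k}-\frac{\cos^2\theta}{k}=r_k .$$

So $f_{P_k}(\ell_z)=r_k$, and it suffices to show that every line $\ell$ with $f_{P_k}(\ell)\le r_k$ is one of the $\ell_z$.

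Let $\ell$ have parameters $a,b$, and let $(b_j,b_j')$ be the $j$th block of $b$. Choose $z_j\in\mathbf T$ with $b_j=|b_j|z_j$. With $\theta$ as above, define

$$\lambda_{j,\zeta}=\frac{\nu_\zeta}{k}(1-\cos2\theta). \tag{5}$$

These weights are nonnegative, and (3) gives

$$\sum_{j,\zeta}\lambda_{j,\zeta}=1,\qquad \sum_{j,\zeta}\lambda_{j,\zeta}\,x_{j,\zeta}=a(z).$$

Consequently

$$\sum_{j,\zeta}\lambda_{j,\zeta}\|x_{j,\zeta}-a\|^2=\frac32-\frac1{8k}+\|a-a(z)\|^2. \tag{6}$$

For a suitable angle $\psi_j$ we have

$$b^Tx_{j,\zeta}=|b_j|\cos\theta+\frac{|b_j'|}{\sqrt2}\cos(2\theta-\psi_j).$$

The products of $1-\cos2\theta$ with $\cos^2\theta$, with $\cos\theta\cos(2\theta-\psi_j)$, and with $\cos^2(2\theta-\psi_j)$ have degree at most six. Their constant terms are $\frac14$, $0$, and $\frac12$. Hence

$$\sum_{j,\zeta}\lambda_{j,\zeta}(b^Tx_{j,\zeta})^2=\frac1{4k}\sum_j\bigl(|b_j|^2+|b_j'|^2\bigr)\le\frac1{4k}. \tag{7}$$

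Subtracting (7) from (6) yields

$$f_{P_k}(\ell)\ge r_k+\|a-a(z)\|^2,$$

and therefore $a=a(z)$.

To determine $b$, we average $d(x_{j,\zeta},\ell)^2\le r_k$ over $\zeta$ for fixed $j$, now with the weights $\nu_\zeta$. Since $\sum_\zeta\nu_\zeta x_{j,\zeta}=0$, the result is

$$\frac32+\frac1{8k}-\frac{|b_j|^2}2-\frac{|b_j'|^2}4\le r_k,\qquad\text{that is,}\qquad |b_j|^2+\frac{|b_j'|^2}{2}\ge\frac1k .$$

Summing over $j$ and comparing with $\|b\|=1$, we find that all $b_j'$ and the last $e$ coordinates of $b$ vanish, and that $|b_j|^2=1/k$. Thus $b=b(z)$.

Finally, $\ell_z\mapsto(z_1^2,z_2/z_1,\dots,z_k/z_1)$ is a homeomorphism onto $\mathbf T^k$. ■

**Example 1** (In $\mathbf R^4$). Take $k=1$ and the seventh roots of unity. After a rotation of the second coordinate plane, the points are

$$\Bigl(\cos\theta,\ \sin\theta,\ \frac{\cos2\theta}{\sqrt2},\ \frac{\sin2\theta}{\sqrt2}\Bigr),\qquad \theta=0,\frac{2\pi}7,\dots,\frac{12\pi}7 .$$

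Their best lines are exactly

$$x(t)=-\frac1{2\sqrt2}(0,0,\cos2\varphi,\sin2\varphi)+t(\cos\varphi,\sin\varphi,0,0),\qquad 0\le\varphi<\pi .$$

Every one of the points has squared distance $\frac98$ from every one of these lines. So the restriction $n\le3$ in Theorem 1 is sharp.

It is essential that the weights (5) depend on the line. Suppose one fixed system of weights proved the optimal bound $r>0$ for all lines. Each best line would then be a weighted least-squares line. It would pass through the centroid $\bar x$, with $b$ in the span of the vectors $x-\bar x$ of positive weight, and these points would be active. The equations $(b^T(x-\bar x))^2=\|x-\bar x\|^2-r$ would leave only finitely many possibilities for $b$.

## 5. Constraints Imposed by Additional Points

Adding a point to $P_k$ imposes an inequality on $z$. We now take $e\ge1$ and use the last coordinates to adjust the constant term of this inequality.

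**Lemma 2.** *Let $v,w\in\mathbf C^k$, $\kappa\in\mathbf R$, and*

$$g(z)=\Bigl(\sum_j\operatorname{Re}(z_j\bar v_j)\Bigr)^2+\sum_j\operatorname{Re}(z_j^2\bar w_j)+\kappa. \tag{8}$$

*Choose $\varepsilon>0$ so small that*

$$h=\frac{3k-1}{2k}-\frac{\varepsilon^2\kappa}k-\varepsilon^2\|v\|^2-2\varepsilon^4\|w\|^2>0 .$$

*Let $x$ have the blocks $(\varepsilon v_j,-2\gamma\varepsilon^2w_j)$, and let the squares of its last $e$ coordinates sum to $h$. Then*

$$d(x,\ell_z)^2=r_k-\frac{\varepsilon^2}{k}\,g(z)\qquad(z\in\mathbf T^k).$$

*Proof.* We have

$$\|x\|^2+\|a(z)\|^2=r_k-\frac{\varepsilon^2\kappa}{k},\qquad 2a(z)^Tx=\frac{\varepsilon^2}k\sum_j\operatorname{Re}(z_j^2\bar w_j),\qquad b(z)^Tx=\frac{\varepsilon}{\sqrt k}\sum_j\operatorname{Re}(z_j\bar v_j).$$

Substitution in (1) gives the assertion. ■

Let $k=d+1$, number the blocks $0,\dots,d$, and write $z_j=c_j+\mathrm is_j$. We have $2c_j^2=1+\operatorname{Re}z_j^2$ and $2s_j^2=1-\operatorname{Re}z_j^2$. So (8) covers the square of any linear form in the $c_j,s_j$, plus any linear combination of $1$ and the $c_j^2,s_j^2$.

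For $s\in[0,1]^d$ let $\ell(s)$ be the line $\ell_z$ with $z_0=1$ and $z_j=\sqrt{1-s_j^2}+\mathrm is_j$ for $j\ge1$. The map $s\mapsto\ell(s)$ is continuous and injective, hence an embedding of the cube. We call a real polynomial *elementary* if it has the form

$$q(s)=\Bigl(\alpha_0+\sum_{j=1}^d\alpha_js_j\Bigr)^2+\beta_0+\sum_{j=1}^d\beta_js_j^2. \tag{9}$$

**Theorem 3.** *Let $q_1,\dots,q_p$ be elementary, and let $S=\{s\in[0,1]^d\mid q_1(s)\ge0,\dots,q_p(s)\ge0\}$. There is a set $P\subset\mathbf R^{4d+5}$ of at most $9d+p+8$ points with the following properties.*

(a) *If $S$ is empty, then $r(P)>r_{d+1}$.*

(b) *If $S$ is nonempty, then $r(P)=r_{d+1}$ and $B(P)=\{\ell(s)\mid s\in S\}$.*

(c) *For some constant $C>0$ and all $s\in[0,1]^d$,*

$$f_P(\ell(s))=r_{d+1}+C\max\{0,-q_1(s),\dots,-q_p(s)\}.$$

*Proof.* Start from $P_{d+1}$ with $|Z|=7$ and $e=1$. By Lemma 2, with a common $\varepsilon$, add one point for each of the $2d+1$ functions

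$$-s_0^2,\qquad (c_0+c_j)^2-c_0^2-c_j^2,\qquad(c_0+s_j)^2-c_0^2-s_j^2\qquad(1\le j\le d). \tag{10}$$

Add one more point for each $q_i$, with $\alpha_0$ replaced by $\alpha_0c_0$ in (9).

By Theorem 2, $f_P\ge r_{d+1}$ everywhere, and equality is possible only at the lines $\ell_z$. By Lemma 2, equality holds at $\ell_z$ iff all the chosen functions are nonnegative at $z$. The first function in (10) forces $z_0=\pm1$. Since $\ell_z=\ell_{-z}$, we may take $z_0=1$. The other functions in (10) then force $c_j,s_j\ge0$, so that $\ell_z=\ell(s)$. The remaining conditions say that $s\in S$. This proves (a) and (b). Lemma 2 also gives (c), with $C=\varepsilon^2/(d+1)$. ■

For every real $\mu$ we have

$$\mu s_is_j=\bigl(s_i+\tfrac12\mu s_j\bigr)^2-s_i^2-\tfrac14\mu^2s_j^2,$$

and likewise with $1$ in place of $s_i$. So a linear combination of $1$, the squares $s_l^2$, and *one* further monomial $s_is_j$ or $s_j$ is elementary, and so is its negative. Equations of this type may therefore be used in Theorem 3.

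**Example 2.** Take $q_j=s_{j+1}-s_j^2$ for $1\le j<d$, and $q_d=-s_d^2$. Then $S=\{0\}$, so $\ell(0)$ is the unique best line of a set of at most $10d+8$ points in $\mathbf R^{4d+5}$. Along the curve $s_j=\tau^{2^{j-1}}$, $0\le\tau\le1$, the direction of $\ell(s)$ changes to first order in $\tau$, whereas

$$f_P(\ell(s))=r(P)+C\tau^{2^d}.$$

Thus a unique minimum can be flat to an order exponential in the dimension.

## 6. The Topology of the Set of Best Lines

We now realize an arbitrary polyhedron. The number of variables will depend only on its dimension, and not on the number of its simplices.

**Theorem 4** (Universality). *Every nonempty compact polyhedron $K$ of dimension $D$ is homeomorphic to $B(P)$ for some finite set $P\subset\mathbf R^{12D+17}$.*

*Proof.* By Theorem 3 it suffices to describe a copy of $K$ by elementary inequalities in $d=3(D+1)$ variables.

Take the barycentric subdivision of a triangulation of $K$. Give each vertex as its *colour* the dimension of the simplex of which it is the barycentre. All colours $0,\dots,D$ occur, and adjacent vertices have different colours. A set of vertices spans a simplex iff its members are pairwise adjacent. Assign distinct labels $\sigma_v\in(0,1]$ to the vertices, and choose $\delta>0$ with

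$$(\sigma_u-\sigma_v)^2\ge2\delta,\qquad(\sigma_u^2-\sigma_v^2)^2\ge\delta^2\qquad(u\ne v). \tag{11}$$

For each colour $j$ we use three variables $\xi_j,\eta_j,\omega_j\in[0,1]$. With $\sigma_-$ and $\sigma_+$ the smallest and largest labels of colour $j$, we impose

$$\begin{cases}\eta_j^2=\xi_j\omega_j,\qquad \omega_j^2\le\xi_j^2,\qquad \sigma_-^2\xi_j^2\le\eta_j^2\le\sigma_+^2\xi_j^2,\\[2pt] (\eta_j-\sigma\xi_j)(\eta_j-\sigma'\xi_j)\ge0\quad\text{for all consecutive labels }\sigma<\sigma'\text{ of colour }j.\end{cases} \tag{12}$$

We also require

$$\xi_0^2+\dots+\xi_D^2=1. \tag{13}$$

Each of these conditions contains at most one mixed monomial, so it is allowed in Theorem 3.

If $\xi_j=0$, then (12) gives $\eta_j=\omega_j=0$. If $\xi_j>0$, it says that $\eta_j/\xi_j$ is a label of colour $j$ and that $\omega_j=\eta_j^2/\xi_j$. Hence (12) holds iff

$$(\xi_j,\eta_j,\omega_j)=\xi_j\,(1,\sigma_{u_j},\sigma_{u_j}^2)$$

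for some vertex $u_j$ of colour $j$. If $\xi_j>0$, this vertex is unique and we call it *selected*. If $\xi_j=0$, we choose $u_j$ arbitrarily.

It remains to prevent nonadjacent vertices from being selected together. For a vertex $v$ of colour $j$ put

$$L_v=\omega_j-2\sigma_v\eta_j+(\sigma_v^2-\delta)\xi_j,\qquad G_v=\omega_j^2-2\sigma_v^2\eta_j^2+\sigma_v^4\xi_j^2 .$$

Under (12),

$$L_v=\xi_j\bigl((\sigma_{u_j}-\sigma_v)^2-\delta\bigr),\qquad G_v=\xi_j^2(\sigma_{u_j}^2-\sigma_v^2)^2 .$$

If $u_j=v$, then $L_v=-\delta\xi_j$ and $G_v=0$. Otherwise (11) gives $L_v\ge\delta\xi_j$ and $G_v\ge\delta^2\xi_j^2$.

For every nonadjacent pair $v,w$ of different colours $j,l$ we impose the elementary inequality

$$(L_v-L_w)^2+G_v+G_w-\delta^2(\xi_j^2+\xi_l^2)\ge0. \tag{14}$$

There are three cases.

1. If $u_j\ne v$ and $u_l\ne w$, then (14) follows from the bounds on $G_v$ and $G_w$.
2. If exactly one of $u_j=v$, $u_l=w$ holds, then $|L_v-L_w|\ge\delta(\xi_j+\xi_l)$, and (14) is again satisfied.
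3. If $u_j=v$ and $u_l=w$, then the left-hand side of (14) equals $-2\delta^2\xi_j\xi_l$.

So (14) fails iff both $v$ and $w$ are selected. The solution set $S$ of (12)–(14) therefore consists of those solutions of (12) and (13) whose selected vertices span a simplex.

Send the point of $K$ with barycentric coordinates $(\mu_v)$ to

$$(\xi_j,\eta_j,\omega_j)=\sum_{v\text{ of colour }j}\sqrt{\mu_v}\,(1,\sigma_v,\sigma_v^2)\qquad(0\le j\le D).$$

Each sum has at most one nonzero term, so this is a continuous bijection from $K$ onto $S$. Since $K$ is compact, it is a homeomorphism. ■

For instance, every finite graph occurs as a set of best lines in $\mathbf R^{29}$, and every closed surface occurs in $\mathbf R^{41}$. By (2), linear growth of the dimension with $D$ is unavoidable.

We do not claim that the constants are optimal. Theorem 2 gives sets of best lines of dimension $\lfloor n/4\rfloor$ in $\mathbf R^n$, and we do not know whether this can be exceeded. By Lemma 1 and Theorem 1, sets of two, three, or four points have finitely many Chebyshev lines in every dimension. We have not settled whether five or six points can have infinitely many best lines.

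## 7. Complexity of the Exact Solution

The class $\exists\mathbf R$ consists of the decision problems reducible in polynomial time to the real solvability of a Boolean combination of polynomial equations and inequalities with integer coefficients. It contains NP. The complementary problems form the class $\forall\mathbf R$.

We use the following result of Abrahamsen, Adamaszek, and Miltzow [1]: it is $\exists\mathbf R$-complete to decide whether a system of equations of the forms

$$y_i=1,\qquad y_i+y_j=y_l,\qquad y_iy_j=1 \tag{15}$$

has a solution $y\in[\frac12,2]^d$.

**Theorem 5.** *Let the dimension $n$ and a finite set $P\subset\mathbf Q^n$ be part of the input.*

(a) *Deciding whether $r(P)\le r$ for a given rational $r$ is $\exists\mathbf R$-complete. This remains true for $r=1$, that is, for deciding whether given closed unit balls have a line transversal.*

(b) *Deciding whether a given rational line is the only best line is $\forall\mathbf R$-complete. Deciding whether it is a strict local minimizer of $f_P$ is $\forall\mathbf R$-hard. Both hardness statements hold even if the line is known to be a best line.*

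*Proof.* By (1), the condition $r(P)\le r$ is an existential sentence in $a,b$. Uniqueness of a given best line $\ell$ is the universal sentence that every line either equals $\ell$ or has a larger value of $f_P$. So only hardness needs proof.

(a) Substitute $y_j=2s_j^2$ with $s\in[0,1]^d$. The range conditions and the equations (15) become

$$4s_j^2\ge1,\qquad 2s_i^2=1,\qquad s_i^2+s_j^2=s_l^2,\qquad 2s_is_j=1. \tag{16}$$

With $k=d+1$, Theorem 3 gives a set $P$ such that $r(P)\le r_k$ iff (15) is solvable in $[\frac12,2]^d$.

To obtain rational points, we carry out the same construction with the set (4) and $e=4$. Each function (8) that occurs involves at most three blocks and has rational coefficients from a fixed finite list. Since $(3k-1)/(2k)\ge1$, one fixed rational $\varepsilon$ serves for all instances. Each number $h$ in Lemma 2 is then a quotient $h_1/h_2$ of positive integers of magnitude $O(k)$. By Lagrange's theorem $h_1h_2$ is a sum of four integer squares, and exhaustive search finds such a representation in time polynomial in $k$. Dividing the four integers by $h_2$ gives the last four coordinates of the point. The reduction is therefore polynomial.

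For the case $r=1$, find in the same way rational $p_1,\dots,p_4$ with $\sum p_i^2=1/r_k$. The map $x\mapsto(p_1x,\dots,p_4x)$ is a similarity onto a subspace of $\mathbf R^{4n}$. By Lemma 1 the best lines of the image $P'$ of $P$ lie in this subspace. Hence $r(P')=r(P)/r_k$.

(b) Add a variable $\tau\in[0,1]$ and replace (16) by

$$\tau^2\le4s_j^2\le4\tau^2,\qquad2s_i^2=\tau^2,\qquad s_i^2+s_j^2=s_l^2,\qquad2s_is_j=\tau^2 .$$

The solutions are the origin and the points $\tau(s,1)$, where $0<\tau\le1$ and $s\in[0,1]^d$ solves (16). Construct the corresponding rational set $P$ as in (a). Then $\ell(0)$ is a best line, and it has a rational point and a rational direction vector.

If (16) has no solution, $\ell(0)$ is the only best line and hence a strict local minimizer. If (16) has a solution, $\ell(0)$ is an endpoint of an arc of best lines, so it is neither unique nor strict. ■

Part (b) shows that no necessary and sufficient condition for strict local minimality, complementing the sufficient condition of [11, Theorem 3], can be checked in polynomial time in variable dimension, unless $\mathrm P=\exists\mathbf R$.
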